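\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{\bf Ensembles of linear dynamical systems that are controllable but not reachable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a linear ensemble which cannot be steered from zero to every target may be steerable to every target from a generic initial state, if the terminal time is free. For real analytic one-parameter families in continuous time we characterize this property completely for one input, and for any number of inputs provided that every hole of the spectrum meets the imaginary axis. For families $(\theta A,B)$ with $\theta\neq0$, an imaginary Jordan block of size $k$ takes $\lceil k/2\rceil$ inputs instead of $k$. Real analytic families with two or more parameters are not controllable from any initial state. As an application we determine all robustly synchronizable networks of identical harmonic oscillators with one input and one uncertain positive coupling gain. Some of them can be synchronized only asymptotically, with optimal error of order $1/T$.
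\end{abstract}

\section{Introduction}

An ensemble is a parameter-dependent family of systems that is steered by one common open-loop input. The standard notion for linear ensembles is uniform ensemble controllability \cite{HS,SH}: every continuous family of targets can be approximated from the zero state. As in \cite{DS}, we call this \emph{reachability}. Conditions for it are given in \cite{HS,SH,DS,LZT}, and for families $(\theta A,B)$ in \cite{LQ,SH,Sch}. Two known obstructions are holes of the spectrum and Jordan blocks that persist on a parameter interval. Real analytic families with two or more parameters are never reachable \cite{Chen}, and bounded feedback through the common input cannot create reachability \cite{SW}.

Starting at zero is no restriction if the terminal time is fixed, or if all initial states have to be admitted. However, Sch\"onlein and Helmke \cite{SH} also define robust synchronization of networks, where the initial state is nonzero and the terminal time is free. They decide this property by deciding reachability. This suggests a question which, to our knowledge, has not been asked: \emph{can an ensemble that is not reachable be steered to every target from some other initial state, given enough time?}

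It can. An example is the oscillator $\ddot y+\theta\dot y+y=u$ with $\theta\in[-2,2]$. For real analytic one-parameter families with one input we find exactly which obstructions disappear (Theorem~\ref{thm:single}). A hole is harmless if and only if it meets the imaginary axis. A persistent Jordan block is harmless if and only if it is imaginary and of size two. For several inputs we obtain a rank test, which is necessary in general and sufficient when all holes meet the axis (Theorem~\ref{thm:main}). We then exclude analytic families with more parameters, compute the least number of inputs for families $(\theta A,B)$, and characterize robust synchronization of harmonic oscillators on arbitrary weighted digraphs. Only continuous time is considered.

The question amounts to asking whether the uncontrollable part of the dynamics has a dense orbit, and we borrow ideas from linear dynamics. The role of the holes parallels the spectral criteria in \cite{GS,DSW,FMM}. Splitting a Jordan block into halves is familiar from the proof that the exponential of a backward shift is mixing \cite[Chapter~2]{BM}. Using the eigenvalue as a new parameter goes back to \cite{LZT}.

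\section{Dual conditions for controllability from an initial state}

We consider the ensemble
\begin{equation}\label{eq:sys}
\tfrac{\partial}{\partial t}x(t,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t),\qquad x(0,\theta)=x_0(\theta),
\end{equation}
where $\theta$ ranges over a compact set $\PP\subset\R^d$, $A\in C(\PP,\R^{n\times n})$, $B\in C(\PP,\R^{n\times m})$ and $u\in L^1([0,T],\R^m)$. The state at time $T$ is $\varphi(T,x_0,u)$. Initial states and targets lie in $C(\PP,\R^n)$, and $\|\cdot\|$ is the supremum of the Euclidean norm. The ensemble is called
\begin{itemize}
\item \emph{controllable from $x_0$} if for every target $x^*$ and every $\e>0$ there are $T>0$ and $u$ with $\|\varphi(T,x_0,u)-x^*\|<\e$;
\item \emph{reachable} if it is controllable from $0$;
\item \emph{mixing} if for all $x_0,x^*,\e$ and all sufficiently large $T$ there are $x$ and $u$ with $\|x-x_0\|<\e$ and $\|\varphi(T,x,u)-x^*\|<\e$.
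\end{itemize}

Let $\RR$ be the closed span of the columns of $B,AB,A^2B,\dots$ in $X=C(\PP,\C^n)$, and let $\RR^\perp\subset X^*$ be its annihilator. For $\mu\in X^*$ we write $\mu e^{tA}$ for $x\mapsto\mu(e^{tA}x)$. Both $\RR$ and $\RR^\perp$ are invariant under $e^{tA}$ for all $t\in\R$. A functional vanishes on $e^{sA}B$ for $0\le s\le T$ if and only if it lies in $\RR^\perp$, cf.\ \cite{Tri}. Hence
\begin{equation}\label{eq:err}
\inf_u\|\varphi(T,x_0,u)-x^*\|=\dist(e^{TA}x_0-x^*,\RR)\qquad(T>0).
\end{equation}
Thus reachability means $\RR^\perp=0$. If $0\ne\mu\in\RR^\perp$, then $\mu(\varphi(T,x_0,u))=\mu(e^{TA}x_0)$ is bounded for bounded $T$. Controllability without reachability therefore requires unbounded horizons.

\begin{proposition}\label{prop:dual}
\begin{enumerate}
\item[(a)] Suppose that $\mu_t\in\RR^\perp$, $t\ge1$, converges weak$^*$ to some $\mu\neq0$ as $t\to\infty$. Suppose that $\|\mu_t\|+\|\mu_te^{\pm tA}\|\le C$ for one fixed choice of the sign. Then \eqref{eq:sys} is not controllable from any initial state.
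\item[(b)] Suppose that $\mu=0$ whenever $\mu$ is the weak$^*$ limit of a sequence $\mu_k\in\RR^\perp$ with $\|\mu_k\|+\|\mu_ke^{t_kA}\|\le1$ and $|t_k|\to\infty$. Then \eqref{eq:sys} is mixing, and it is controllable from every state in a dense $G_\delta$ set.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Assume controllability from $x_0$. The set $O$ of states $e^{tA}x_0+r$, with $t>0$ and real $r\in\RR$, is dense, and so is $e^{\tau A}O$ for every $\tau>0$. Hence every target $x^*$ is a limit of states $e^{t_kA}x_0+r_k$ with $t_k\to\infty$.

For the sign $+$ we get $|\mu(x^*)|=\lim|\mu_{t_k}(e^{t_kA}x_0)|\le C\|x_0\|$ for all $x^*$, so $\mu=0$. For the sign $-$ take $x^*=0$, fix $\tau>0$ and put $s_k=t_k-\tau$. Then
\[
\mu(e^{\tau A}x_0)=\lim_k\,(\mu_{s_k}e^{-s_kA})(e^{t_kA}x_0+r_k)=0 .
\]
So $\mu$ vanishes on $O$, and again $\mu=0$. Both cases contradict the assumption.

(b) Give $X\times X$ the maximum norm. By the Hahn--Banach theorem, the distance of $(x_0,x^*)$ from the subspace $\{(x,e^{TA}x+r):x\in X,\ r\in\RR\}$ is
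\[
\max\{|\mu(x^*)-(\mu e^{TA})(x_0)| : \mu\in\RR^\perp,\ \|\mu\|+\|\mu e^{TA}\|\le1\}.
\]
Take maximizers $\mu_k$ for times $T_k\to\infty$. Along a subsequence, $\mu_k$ and $\mu_ke^{T_kA}$ converge weak$^*$. Both limits vanish, by the hypothesis for $t_k=T_k$ and for $t_k=-T_k$. So the distance tends to zero, and taking real parts proves mixing. Consequently, for each $x^*$ and $\e$, the open set of those $x_0$ for which \eqref{eq:err} is less than $\e$ for some $T$ is dense. Apply Baire's theorem to countably many $x^*$ and $\e$.
\end{proof}

Our first condition concerns finite subensembles.
\begin{enumerate}
\item[(C1)] For all distinct $\theta_1,\dots,\theta_s\in\PP$, the parallel connection of the systems $(A(\theta_i),B(\theta_i))$ is controllable.
\end{enumerate}
Equivalently, $\RR^\perp$ contains no nonzero measure of finite support. If (C1) fails, the Hautus test gives $0\neq\mu\in\RR^\perp$ with $\mu A=z\mu$, and Proposition~\ref{prop:dual}(a) applies with $\mu_t=\mu$. So (C1) is necessary for controllability from any state. It implies that no number is an eigenvalue of $A(\theta)$ for more than $m$ parameters.

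\section{Spectral characterizations of controllability}

Until Theorem~\ref{thm:dim}, $\PP\subset\R$ is a finite union of compact intervals of positive length, and $A,B$ are real analytic near $\PP$. Put
\[
K=\bigcup_{\theta\in\PP}\sigma(A(\theta)).
\]
A \emph{hole} of $K$ is a bounded component of $\C\setminus K$.

We begin with a local normal form, assuming (C1). We use the following facts about globally subanalytic sets and maps \cite{DM}. They are stable under first-order definitions, and in particular under differentiation. A subanalytic family of nonempty sets has a subanalytic selection. After finitely many points are removed, a subanalytic curve is a finite disjoint union of relatively open analytic arcs, on which finitely many given subanalytic maps are analytic.

The set $\{(\theta,z):z\in\sigma(A(\theta))\}$ is compact and semianalytic, and both of its projections have finite fibres. Hence there is a finite set $Z\subset K$ such that $K\setminus Z$ is a finite disjoint union of embedded analytic arcs $\Gamma$, open in $K$, with the following properties.
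\begin{itemize}
\item Either $\Gamma\subset i\R$ or $\Gamma\cap i\R=\emptyset$.
\item The parameters for which $z\in\Gamma$ is an eigenvalue are $\theta_1(z)<\dots<\theta_r(z)$. Each $\theta_j$ is an analytic diffeomorphism of $\Gamma$ onto an open interval.
\item There are analytic, subanalytic matrix functions $L_j,R_j$ on $\Gamma$ and constant nilpotent Jordan matrices $N_j$ with
\[
L_jA(\theta_j)=(z+N_j)L_j,\qquad A(\theta_j)R_j=R_j(z+N_j),\qquad L_jR_j=I,
\]
such that $R_jL_j$ is the spectral projection of $A(\theta_j(z))$ at $z$.
\end{itemize}
Let $N=\operatorname{diag}(N_1,\dots,N_r)$, of size $\nu$. For $x\in X$ and $\psi=(\psi_1,\dots,\psi_r)\in C_c(\Gamma,\C^\nu)$ define
\[
x_\Gamma(z)=\operatorname{col}\big(L_j(z)x(\theta_j(z))\big)_{j},\qquad
(J_\Gamma\psi)(\theta)=\sum_{(j,z):\ \theta_j(z)=\theta}R_j(z)\psi_j(z).
\]
Then $J_\Gamma\psi\in X$ and $(J_\Gamma\psi)_\Gamma=\psi$, and both maps intertwine $A$ with $z+N$. Suppose that $x$ vanishes near the finitely many $\theta$ for which $\sigma(A(\theta))$ meets $Z$. Then $x=\sum_\Gamma J_\Gamma x_\Gamma$. By (C1) it follows that
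\begin{equation}\label{eq:unique}
\mu\in\RR^\perp\ \text{ and }\ \mu\circ J_\Gamma=0\text{ for all }\Gamma\quad\Longrightarrow\quad\mu=0 .
\end{equation}

Let $\partial=d/dz$ along $\Gamma$. The differential operator $e^{N\partial}=\sum_lN^l\partial^l/l!$ has finite order and inverse $e^{-N\partial}$, and it satisfies $e^{N\partial}z=(z+N)e^{N\partial}$. Define the matrix function
\[
\widetilde B=\sum_{l\ge0}\frac{(-N)^l}{l!}\,\partial^lB_\Gamma .
\]
We call $(N,\widetilde B(z))$ the \emph{frozen pair} at $z$. By the Leibniz rule, for smooth $f\colon\Gamma\to\C^m$,
\begin{equation}\label{eq:D}
\mathcal Df:=\sum_{l\ge0}\frac{N^l}{l!}B_\Gamma\,\partial^lf=e^{N\partial}(\widetilde Bf).
\end{equation}
If $b_j$ are the columns of $B$ and $p=(p_1,\dots,p_m)$ are polynomials, then $(\sum_jp_j(A)b_j)_\Gamma=\mathcal Dp$.

A differential operator that commutes with $z$ is multiplication by a matrix function. If other frames give $N'$ and $x_\Gamma=Hx'_\Gamma$, then $e^{-N\partial}He^{N'\partial}$ is such an operator. So the frozen pair is unique up to similarity.

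Let $N\in\C^{\nu\times\nu}$ be nilpotent and $G\in\C^{\nu\times m}$. We say that $(N,G)$ \emph{passes the impulse test at $z$} if
\[
\lim_{t\to\pm\infty}\ \min_{u\in\C^m}\big|e^{t(z+N)}(x+Gu)\big|=0\qquad\text{for all }x\in\C^\nu .
\]
In words, one impulse suffices to bring the system almost to rest at a remote time, in the future or in the past. For $\re z\neq0$ this means that $G$ has rank $\nu$. On the imaginary axis it is a weaker rank condition.

\begin{lemma}\label{lem:test}
For $\re z=0$ the following are equivalent.
\begin{enumerate}
\item[(a)] $(N,G)$ passes the impulse test at $z$.
\item[(b)] There is $\Pi(t)=\sum_{|j|\le\nu}\Pi_jt^j$ such that $e^{tN}(I-G\Pi(t))$ contains only negative powers of $t$.
\item[(c)] If a row $v(t)=\sum_{j=0}^{\nu}v_jt^{-j}$ satisfies $v(t)G=0$, and $v(t)e^{-tN}$ contains no positive power of $t$, then $v_0=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
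Clearly (b) implies (a). The identity $v(t)x=v(t)e^{-tN}\cdot e^{tN}(x+Gu)$ shows that (a) implies (c).

Assume (c). If $G$ has rank $\nu$, a constant right inverse gives (b). Otherwise let the rows of $V$ be a basis of the left kernel of $G$. By the Smith--McMillan form at infinity \cite{VLK},
\[
Ve^{-tN}=U\,[\operatorname{diag}(t^{d_i})\ \ 0]\,U',
\]
where the rational matrices $U,U'$ and their inverses are bounded at infinity. Suppose that some $d_i\le0$. Then the $i$th row of $U^{-1}V$ has a nonzero limit, and its product with $e^{-tN}$ is bounded. Truncating its expansion after $t^{-\nu}$ contradicts (c). So all $d_i\geq1$, and $Ve^{-tN}$ has a rational right inverse $Y=O(1/t)$. Now $V(I-e^{-tN}YV)=0$, so $I-e^{-tN}YV=G\Pi$ with a rational $\Pi=O(t^{\nu-1})$. Then $e^{tN}(I-G\Pi)=YV=O(1/t)$, and truncating $\Pi$ after $t^{-\nu}$ gives (b).
\end{proof}

\begin{lemma}\label{lem:half}
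Let $\re z=0$. Let $N$ have Jordan blocks of sizes $k_i$, with $Ne_a=e_{a+1}$ in each block. Call the first $\lceil k_i/2\rceil$ coordinates of the $i$th block leading.
\begin{enumerate}
\item[(a)] If $(N,G)$ passes the impulse test at $z$, then $m\ge\sum_i\lceil k_i/2\rceil$.
\item[(b)] If the leading rows of $G$ are linearly independent, then $(N,G)$ passes it.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one block of size $k$, and put $c=\lceil k/2\rceil$ and $h=\lfloor k/2\rfloor$. To a row $v$ associate the polynomial $\varrho(s)=\sum_{a=1}^kt^av_as^{a-1}/(a-1)!$. Its derivatives of order $a-1$ at $0$ and at $1$ are $t^av_a$ and $t^a(ve^{tN})_a$. By Hermite interpolation, $c$ derivatives at $0$ and $h$ derivatives at $1$ determine $\varrho$. Hence, with $C$ independent of $t$,
\begin{equation}\label{eq:hermite}
\max_{a\le k}|t|^a\big(|v_a|+|(ve^{tN})_a|\big)\le C\Big(\max_{a\le c}|t|^a|v_a|+\max_{a\le h}|t|^a|(ve^{tN})_a|\Big).
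\end{equation}

(a) The rows with $(ve^{tN})_a=0$ for $a\le h$ form a space of dimension $c$. Since $h+1\ge c$, \eqref{eq:hermite} gives $|ve^{tN}|\le C'|v|$ on this space for $t\ge1$. Take the direct sum over all blocks. If $m<\sum_i\lceil k_i/2\rceil$, it contains a unit row $v_t$ with $v_tG=0$. Then $|v_tx|\le C'\min_u|e^{-tN}(x+Gu)|\to0$ for every $x$, which is impossible.

(b) If $v$ and $ve^{tN}$ stay bounded as $|t|\to\infty$, then \eqref{eq:hermite} gives $v_a\to0$ for $a>c$. So the row $v_0$ in Lemma~\ref{lem:test}(c) has only leading entries, and $v_0G=0$ forces $v_0=0$.
\end{proof}

We can now state the two remaining conditions.
\begin{enumerate}
\item[(C2)] For all but finitely many $z\in K$, the frozen pair passes the impulse test at $z$.
\item[(C3)] Every hole of $K$ meets the imaginary axis.
\end{enumerate}
The next lemma shows that holes as in (C3) become invisible at large times.

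\begin{lemma}\label{lem:holes}
Assume (C1) and (C3). Let $f\in C_c^\infty(\Gamma,\C^m)$ and $M>0$. There is $C$ such that
\[
|\mu(J_\Gamma\mathcal Df)|\le C|t|^{-M}
\]
whenever $|t|\ge1$, $\mu\in\RR^\perp$ and $\|\mu\|+\|\mu e^{tA}\|\le1$.
\end{lemma}

\begin{proof}
We treat $t>0$; the other case is symmetric. All constants are independent of $\mu$ and $t$. The row
\[
F(w)=\mu\big((A-w)^{-1}B\big)
\]
is holomorphic off $K$. By the Neumann series it vanishes on the unbounded component of $\C\setminus K$. Since $(e^{tA}-e^{tw})(A-w)^{-1}$ is an entire function of $A$, we have $(\mu e^{tA})((A-w)^{-1}B)=e^{tw}F(w)$. Cramer's rule then gives, for bounded $w$,
\[
|F(w)|\le C\dist(w,K)^{-n}\min\{1,e^{-t\re w}\}.
\]
By (C3) every hole contains a closed disc in $\{\re w>0\}$. The two-constants theorem therefore yields
\begin{equation}\label{eq:exp}
|F|\le C_Ee^{-c_Et}\quad\text{on every compact }E\subset\C\setminus K,\qquad c_E>0 .
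\end{equation}

By a partition of unity we may assume that $f$ has small support. Choose a conformal map $g$ of the square $\{\xi+i\eta:|\xi|,|\eta|<3\}$ whose image meets $K$ exactly in $g((-3,3))\subset\Gamma$, such that $f$ is supported in $g((-1,1))$. For $|\xi|,|\eta|\le2$, the distance from $g(\xi+i\eta)$ to $K$ is comparable to $|\eta|$. Fix $0<\eta_0\le1$. On the rectangle $|\xi|\le2$, $\eta_0/2\le\eta\le2$, we claim that
\[
\log|F\circ g|\le\log(C\eta_0^{-n})-ct\,\frac{\cos(\pi\xi/4)\,\sinh\big(\pi(\eta-\eta_0/2)/4\big)}{\sinh(\pi/2)} .
\]
This holds on the top side by \eqref{eq:exp}, and on the other sides because the last term vanishes there. It holds inside by subharmonicity. Evaluate at $\eta=\eta_0$, and argue in the same way below the arc. We obtain
\begin{equation}\label{eq:near}
|F(g(\xi+i\eta))|\le C|\eta|^{-n}e^{-c't|\eta|}\qquad(|\xi|\le1,\ 0<|\eta|\le1).
\end{equation}

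We now use the Cauchy--Green calculus of Dyn'kin \cite{Dyn}. Take an integer $q\ge n+M$ and a cutoff $\chi\in C_c^\infty((-1,1))$ equal to $1$ near $0$. Put
\[
\tilde f(g(\xi+i\eta))=\chi(\eta)\sum_{l\le q}(f\circ g)^{(l)}(\xi)\frac{(i\eta)^l}{l!},
\]
extended by zero. Then $\bar\partial\tilde f=O(|\eta|^q)$. For $l<n$ and $z\in K$, the Cauchy--Pompeiu formula shows that
\[
\frac{(-1)^l}{\pi}\int\frac{\bar\partial\tilde f(w)}{(z-w)^{l+1}}\,d^2w
\]
equals $\partial^lf(z)/l!$ if $z\in\Gamma$, and zero otherwise. Inserting the partial fraction expansion of $(A(\theta)-w)^{-1}$, we get
\[
J_\Gamma\mathcal Df=\frac1\pi\int(A-w)^{-1}B\,\bar\partial\tilde f(w)\,d^2w ,
\]
and the integral converges in $X$. Apply $\mu$ and use \eqref{eq:near}. The result is at most $C\int_0^1\eta^{q-n}e^{-c't\eta}\,d\eta\le C't^{-M}$ in modulus.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\PP\subset\R$ be a finite union of compact intervals, and let $A,B$ be real analytic near $\PP$.
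\begin{enumerate}
\item[(a)] If the ensemble is controllable from some initial state, then (C1) and (C2) hold. If moreover $m=1$, then (C3) holds.
\item[(b)] If (C1), (C2) and (C3) hold, then the ensemble is mixing, and it is controllable from every state in a dense $G_\delta$ set.
\end{enumerate}
\end{theorem}

\begin{proof}
We know that (C1) is necessary, and assume it throughout. The matrix $\widetilde B$ is subanalytic, and the conditions in Lemma~\ref{lem:test} are first-order conditions on finitely many coefficients. After enlarging $Z$, we may therefore assume that each arc is of one of two kinds.

On a \emph{good} arc the frozen pair passes the test everywhere. If $\Gamma\subset i\R$, there is $\Pi(t,z)$ as in Lemma~\ref{lem:test}(b), with coefficients analytic in $z$. Otherwise $\widetilde B$ has an analytic right inverse $\Pi(z)$.

On a \emph{bad} arc the frozen pair fails the test everywhere. If $\Gamma\subset i\R$, there is a row $v(t,z)$ that violates Lemma~\ref{lem:test}(c), with analytic coefficients and $v_0(z)\ne0$. Otherwise there is an analytic row $v=v_0(z)\neq0$ with $v\widetilde B=0$.

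Condition (C2) says that all arcs are good.

(a) Let $\Gamma$ be bad, and let $0\neq\chi\in C_c^\infty(\Gamma)$. Define
\[
\mu_t(x)=\int_\Gamma\rho_t\,x_\Gamma\,dz,\qquad\rho_t=\sum_{l\geq0}\partial^l\big(\chi\,v(t,\cdot)\big)\frac{N^l}{l!}.
\]
If $x_\Gamma$ is smooth, integration by parts gives $\mu_t(x)=\int_\Gamma\chi\,v\,e^{-N\partial}x_\Gamma\,dz$. For $x=\sum_jp_j(A)b_j$ we have $e^{-N\partial}x_\Gamma=\widetilde Bp$ by \eqref{eq:D}. Hence $\mu_t\in\RR^\perp$. As $t\to\infty$, $\rho_t$ converges uniformly to $\sum_l\partial^l(\chi v_0)N^l/l!$. This row is nonzero, because the operator applied to $\chi v_0$ is invertible. Since $(J_\Gamma\psi)_\Gamma=\psi$, the functionals $\mu_t$ converge in norm to a nonzero limit.

If $\Gamma\subset i\R$, the density of $\mu_te^{-tA}$ is
\[
e^{-tz}\sum_{l\ge0}\partial^l\big(\chi\,v(t,\cdot)e^{-tN}\big)\frac{N^l}{l!}.
\]
It is bounded for $t\geq1$, because $v(t,\cdot)e^{-tN}$ is a polynomial in $1/t$. If $\Gamma\cap i\R=\emptyset$, then $e^{\pm t(z+N)}$ is bounded on the support of $\chi$ for one of the two signs. In both cases Proposition~\ref{prop:dual}(a) excludes controllability. Thus (C2) is necessary.

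Now let $m=1$ and $B=b$, and let $\Omega$ be a hole that misses $i\R$. By (C1), each $z\in K$ is an eigenvalue for exactly one parameter $\theta(z)$. By compactness $\theta(z)$ is continuous. The row
\[
\ell(z)=(1,z,\dots,z^{n-1})\,(b,Ab,\dots,A^{n-1}b)^{-1}\big|_{\theta=\theta(z)}
\]
is the left eigenvector with $\ell(z)b(\theta(z))=1$, and it is continuous too. Fix $w\in\Omega$. By the maximum principle, $1/(z-w)$ is not a uniform limit of polynomials on $\partial\Omega$. So some measure $\omega$ on $\partial\Omega\subset K$ annihilates the polynomials but not $1/(z-w)$. Put $\mu(x)=\int\ell(z)x(\theta(z))\,d\omega(z)$. Then $\mu\in\RR^\perp$ and $\mu((A-w)^{-1}b)\ne0$. The functional $\mu e^{tA}$ arises from $e^{tz}d\omega$ in the same way. It is bounded for $t\ge0$ or for $t\le0$, since $\partial\Omega$ lies in the closed left or right half-plane. Again Proposition~\ref{prop:dual}(a) applies.

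(b) Let $\mu_k\to\mu$ and $t_k$ be as in Proposition~\ref{prop:dual}(b). By \eqref{eq:unique} and density, it suffices to show that $\mu(J_\Gamma\psi)=0$ for $\psi\in C_c^\infty(\Gamma,\C^\nu)$.

If $\Gamma\cap i\R=\emptyset$, then $\psi=\mathcal D(\Pi e^{-N\partial}\psi)$, and Lemma~\ref{lem:holes} gives $\mu_k(J_\Gamma\psi)\to0$.

If $\Gamma\subset i\R$, put $f_t=\Pi(t,\cdot)e^{-N\partial}\psi$. This is a Laurent polynomial in $t$ with coefficients in $C_c^\infty(\Gamma,\C^m)$. By \eqref{eq:D},
\[
\psi_t:=e^{tN}(\psi-\mathcal Df_t)=e^{N\partial}\big[e^{tN}(I-\widetilde B\Pi(t,\cdot))\,e^{-N\partial}\psi\big].
\]
So $\psi_t$ is supported in the support of $\psi$ and is $O(1/|t|)$ uniformly. We have
\[
\mu_k(J_\Gamma\psi)=\mu_k\big(J_\Gamma\mathcal Df_{-t_k}\big)+(\mu_ke^{t_kA})\big(J_\Gamma[e^{-t_kz}\psi_{-t_k}]\big).
\]
The first term tends to zero by Lemma~\ref{lem:holes} with $M=\nu+1$. The second tends to zero because $|e^{-t_kz}|=1$ on $\Gamma$.
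\end{proof}

\begin{remark}\label{rem:reach}
{\rm The constructions in part (a) also give nonzero elements of $\RR^\perp$ if $\widetilde B$ has rank less than $\nu$ on some arc, or if $m=1$ and $K$ has any hole. In these cases the ensemble is not reachable.}
\end{remark}

For one input the frozen pairs can be eliminated from the statement.

\begin{theorem}\label{thm:single}
Let $\PP\subset\R$ be a finite union of compact intervals, let $m=1$, and let $A,b$ be real analytic near $\PP$. The ensemble is controllable from some initial state if and only if the following conditions hold.
\begin{enumerate}
\item[(i)] Each pair $(A(\theta),b(\theta))$ is controllable, and $\sigma(A(\theta))\cap\sigma(A(\theta'))=\emptyset$ for $\theta\ne\theta'$.
\item[(ii)] For all but finitely many $\theta$, every multiple eigenvalue of $A(\theta)$ is purely imaginary and has multiplicity two.
\item[(iii)] Every hole of $K$ meets the imaginary axis.
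\end{enumerate}
In this case it is mixing and controllable from a dense $G_\delta$ set of states.
\end{theorem}

\begin{proof}
By the Hautus test, (i) is (C1). Under (i), $N$ is a single Jordan block and the first entry of $b_\Gamma$ is nonzero. The first row of $N$ vanishes, so this is also the first entry of $\widetilde B$. Off the axis the test is passed if and only if $\nu=1$. On the axis, by Lemma~\ref{lem:half}, it is passed if and only if $\nu\le2$. Thus (ii) is (C2), and Theorem~\ref{thm:main} applies.
\end{proof}

Consider $\ddot y+\theta\dot y+y=u$ with $\PP=[-2,2]$. An eigenvalue $z$ determines $\theta=-z-1/z$, the eigenvalues are simple for $|\theta|<2$, and $K$ is the unit circle. So the ensemble is controllable from a generic state, although it is not reachable. If $A$ is replaced by $A-2I$, the space $\RR$ is unchanged, but the ensemble is not controllable from any state.

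A free terminal time does not help with further parameters. Here we use Chen's result \cite[Theorem~1.1]{Chen}: no real analytic ensemble, real or complex, over a closed ball in $\R^d$ with $d\ge2$ is reachable.

\begin{theorem}\label{thm:dim}
Let $\PP\subset\R^d$ be compact with nonempty interior, let $d\ge2$, and let $A,B$ be real analytic near $\PP$. Then the ensemble is not controllable from any initial state.
\end{theorem}

\begin{proof}
We may assume (C1). On some closed ball $D\subset\PP$ there are an analytic eigenvalue $\lambda$ and an analytic left eigenvector $\ell\neq0$. A continuous real function on $D$ has an infinite level set, so by (C1) $\lambda$ cannot be imaginary throughout $D$. Shrink $D$ so that $\re\lambda$ has no zero. Chen's result for the scalar ensemble $(\lambda,\ell B)$ gives a measure $\omega\neq0$ on $D$ that annihilates all $\lambda^k\ell B$. Then $\mu(x)=\int\ell x\,d\omega$ is a nonzero element of $\RR^\perp$, and $\mu e^{tA}$ is bounded for $t\ge0$ or for $t\le0$. Apply Proposition~\ref{prop:dual}(a).
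\end{proof}

\section{Ensembles with linear parameter dependence}

We turn to the families $(\theta A,B)$ with constant real matrices and $0\notin\PP$. Condition (C1) forces $A$ to be invertible. Let $A_0$ be the nilpotent part of $A$. For $z\in K$ put
\[
\Lambda(z)=\{\lambda\in\sigma(A):z\in\lambda\PP\},
\]
and let $E_z$ be the spectral projection of $A$ belonging to $\Lambda(z)$. Let $k_1,\dots,k_{g(z)}$ be the sizes of the Jordan blocks of $A$ with eigenvalue in $\Lambda(z)$. Put
\[
w(z)=\sum_ik_i\quad\text{if }z\notin i\R,\qquad w(z)=\sum_i\lceil k_i/2\rceil\quad\text{if }z\in i\R .
\]
Let $w^*$ be the largest value that $w$ takes infinitely often.

\begin{theorem}\label{thm:linear}
Let $\PP$ be a finite union of compact intervals with $0\notin\PP$, and let $A$ be invertible.
\begin{enumerate}
\item[(a)] The ensemble $(\theta A,B)$ is controllable from some initial state if and only if (C1) holds and, for all but finitely many $z\in K$, the pair $(A^{-1}A_0,E_zB)$ on $\operatorname{im}E_z$ passes the impulse test at $z$.
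\item[(b)] The least $m$ for which this holds for some $B\in\R^{n\times m}$ is $\max\{w^*,\max_zg(z)\}$. For this $m$ it holds for almost every $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The set $K$ is a finite union of disjoint segments, so it has no holes. By Theorem~\ref{thm:main} we only have to compute the frozen pairs.

On an arc, $\Lambda(z)$ is constant. Let $E^\lambda$ be the spectral projections of $A$, and put $y(z)=\sum_{\lambda\in\Lambda(z)}E^\lambda x(z/\lambda)$. In these coordinates $\theta A$ acts as $z(I+M)$, where $M=A_0/\lambda$ on $\operatorname{im}E^\lambda$. Moreover $x_\Gamma=H(z)y$ for an invertible analytic $H$ with $NH=HzM$. The differential operator $S=\exp(\log(I+M)\,z\partial)$ has finite order, fixes constants, and satisfies $Sz=z(I+M)S$. Hence $Q=e^{-N\partial}HS$ commutes with $z$, so it is an invertible matrix function. From $zMS=S\,zM(I+M)^{-1}$ and $M(I+M)^{-1}=A^{-1}A_0$ we get
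\[
NQ=Q\,zA^{-1}A_0,\qquad\widetilde B=QE_zB .
\]
By Lemma~\ref{lem:test}(b), the scalar factor $z$ does not affect the test.

(b) By the Hautus test, (C1) says that for each $z$ certain $g(z)$ rows of $B$, written in a Jordan basis of $A$, are linearly independent. The matrices $A^{-1}A_0$ and $A_0$ have the same block sizes. By Lemma~\ref{lem:half}, the test at $z$ requires $m\ge w(z)$, and it is passed if certain $w(z)$ rows of $B$ in a suitable basis are independent. There are only finitely many sets $\Lambda(z)$. So for $m=\max\{w^*,\max_z g(z)\}$ it suffices that finitely many nonzero polynomials in the entries of $B$ do not vanish.
\end{proof}

For example, let $A\in\R^{2k\times2k}$ have one Jordan block at each of $\pm i$, and let $\PP\subset(0,\infty)$. By Remark~\ref{rem:reach}, reachability needs at least $k$ inputs. Controllability from a generic state needs exactly $\lceil k/2\rceil$.

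\section{Ensembles of networks of harmonic oscillators}

The initial states obtained from Baire's theorem are not explicit. In the synchronization problem of \cite{SH}, the effect of a free terminal time already appears for constant initial states. Consider $q$ harmonic oscillators with weighted adjacency matrix $\mathcal K\in\R^{q\times q}$, input vector $\mathcal B\in\R^q$ and uncertain coupling gain:
\begin{equation}\label{eq:net}
\ddot y=(\theta\mathcal K-I)y+\mathcal Bu,\qquad\theta\in\PP=[\theta_-,\theta_+],\quad0<\theta_-<\theta_+ .
\end{equation}
The state is $x=(y,\dot y)$. Let $\mathbf 1=(1,\dots,1)^\top$. For $x_0\in\R^{2q}$ and $f,g\in C(\PP,\R)$ put
\[
\delta(T)=\inf_u\|\varphi(T,x_0,u)-(f\mathbf 1,g\mathbf 1)\| .
\]
The network is \emph{robustly synchronizable} if $\inf_{T>0}\delta(T)=0$ for all $x_0,f,g$. We write $E^\kappa$ for the spectral projections of $\mathcal K$.

\begin{theorem}\label{thm:net}
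The network \eqref{eq:net} is robustly synchronizable if and only if the following conditions hold.
\begin{enumerate}
\item[(S1)] $(\mathcal K,\mathcal B)$ is controllable, and the sets $\kappa\PP$, $\kappa\in\sigma(\mathcal K)$, are pairwise disjoint.
\item[(S2)] Every multiple eigenvalue $\kappa$ of $\mathcal K$ is double, real and nonzero, and $\kappa\theta_+\le1$.
\item[(S3)] $E^\kappa\mathbf 1=0$ for every eigenvalue $\kappa$ that is multiple or zero.
\end{enumerate}
Suppose that they hold. If all eigenvalues of $\mathcal K$ are simple, then $\delta(T)=0$ for all $T>0$. Otherwise $\delta(T)=O(1/T)$, and for $x_0$ outside a proper subspace we have $\delta(T)>0$ for all $T$ and $\liminf_{T\to\infty}T\delta(T)>0$.
\end{theorem}

\begin{proof}
Separating even and odd powers of the system matrix gives $\RR=\RR_0\times\RR_0$, where $\RR_0$ is the closure of $\{p(\theta\mathcal K)\mathcal B:p\in\C[z]\}$.

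Suppose for the moment that $(\mathcal K,\mathcal B)$ is controllable, and let $\kappa\ne0$ be an eigenvalue of multiplicity $k$. On $\operatorname{im}E^\kappa$ write $\mathcal K=\kappa e^N$ with $N$ nilpotent, and use the basis $e_j=N^{j-1}E^\kappa\mathcal B$. With $D=\theta\,d/d\theta$, every entire function $h$ satisfies
\begin{equation}\label{eq:taylor}
h(\theta\mathcal K)e_a=\sum_{j=0}^{k-a}\frac{1}{j!}D^j[h(\kappa\theta)]\,e_{a+j}.
\end{equation}
Let $\xi_1,\dots,\xi_k$ be the coordinates of $E^\kappa\xi$. By \eqref{eq:taylor}, the functionals
\[
\Delta_j(\xi)=\xi_j(\beta)-\xi_j(\alpha)-j\int_\alpha^\beta\xi_{j+1}\,\frac{d\theta}{\theta}\qquad(1\le j<k,\ \alpha,\beta\in\PP)
\]
vanish on $\RR_0$. They are bounded uniformly in $\alpha,\beta$.

\emph{Necessity.} First take $f=g=0$. If $x_0\notin\RR$, then $\dist(e^{TA}x_0,\RR)$ is continuous and positive on $[0,\infty)$. So it is enough to find such an $x_0$ with $\liminf_{T\to\infty}\delta(T)>0$.

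Suppose that (S1) fails. If $(\mathcal K,\mathcal B)$ is not controllable, take a left eigenvector $l$ with $l\mathcal B=0$ and put $\ell(\xi)=l\xi(\theta_-)$. Otherwise $\kappa\theta_1=\kappa'\theta_2$ for some eigenvalues $\kappa\ne\kappa'$. Then take left eigenvectors with $l\mathcal B=l'\mathcal B=1$ and put $\ell(\xi)=l\xi(\theta_1)-l'\xi(\theta_2)$. In both cases $\ell(\mathcal B)=0$, $\ell(\theta\mathcal K\xi)=s\,\ell(\xi)$ for some $s\in\C$, and $\ell$ does not vanish on all constants. Choose $z$ with $z^2=s-1$ and $\re z\ge0$. For every input, $\ell(\dot y+zy)$ evolves as $e^{zt}$ times its initial value, and some real $x_0$ makes this value nonzero. So (S1) is necessary, and we assume it from now on.

Suppose that $0$ is a multiple eigenvalue. In the basis $e_j=\mathcal K^{j-1}E^0\mathcal B$, the quotient $\xi_2(\theta)/\theta$ is constant for every $\xi\in\RR_0$. The free motion from $x_0=(0,e_2)$ has second coordinates $(\sin T,\cos T)$, independent of $\theta$. So $\delta$ is bounded away from zero.

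Next let $\kappa\ne0$ be multiple. Take $x_0=(0,e_2)$ if $\kappa$ is real, and $x_0=(0,e_2+\overline{e_2})$ otherwise. Then $x_0\notin\RR$, because $\Delta_1(e_2)\neq0$ for $\alpha\ne\beta$. By \eqref{eq:taylor}, the velocity of the free motion has coordinates $(0,h_T,Dh_T,\dots)$, where $h_T=\cosh(T\sqrt{\kappa\theta-1})$. On it,
\[
\Delta_1=-\int_\alpha^\beta h_T\,\frac{d\theta}{\theta},\qquad\Delta_2=h_T(\alpha)-h_T(\beta)\quad\text{if }k\ge3 .
\]
If $\kappa\theta-1\notin(-\infty,0]$ for some $\theta$, the square root has a smooth branch with real part at least $\gamma>0$ on a subinterval. Taking $\beta-\alpha=\e/T$ there, with $\e$ small, gives $|\Delta_1|\ge ce^{\gamma T}/T$ for large $T$. Hence $\kappa$ must be real with $\kappa\theta_+\le1$. Then $h_T=\cos T\omega$ with $\omega=\sqrt{1-\kappa\theta}$. If $k\ge3$, we can achieve $|\Delta_2|=2$ for every large $T$. This proves (S2).

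Finally take $x_0=0$. Then $f\mathbf 1\in\RR_0$ for every $f$. If $\kappa$ is double and $E^\kappa\mathbf 1=a_1e_1+a_2e_2$, then $a_1Df=a_2f$ for all smooth $f$, so $a_1=a_2=0$. If $0$ is an eigenvalue, then $E^0\xi$ is constant for $\xi\in\RR_0$, so $E^0\mathbf 1=0$. This proves (S3).

\emph{Sufficiency.} The sets $\kappa\PP$ are disjoint segments or points. By Runge's theorem each $E^\kappa$ is a uniform limit of polynomials in $\theta\mathcal K$, so $\RR_0=\bigoplus_\kappa E^\kappa\RR_0$. By Weierstrass' theorem and \eqref{eq:taylor}, $E^\kappa\RR_0$ consists of
\begin{itemize}
\item all continuous functions into $\operatorname{im}E^\kappa$, if $\kappa\ne0$ is simple;
\item the constant functions into $\operatorname{im}E^0$, if $\kappa=0$;
\item the functions $(\xi_1,D\xi_1)$ with $\xi_1\in C^1(\PP)$, if $\kappa$ is double.
\end{itemize}
By (S3) the targets lie in $\RR$. So do the components of the free motion that belong to simple eigenvalues.

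Let $\kappa$ be double, and let $a,a'$ be the second coordinates of $y(0)$ and $\dot y(0)$. By \eqref{eq:taylor}, the position and the velocity of the free motion are congruent modulo $\RR_0$ to $(0,h)$ and $(0,\partial_Th)$, where
\[
h=a\cos T\omega+a'\,\frac{\sin T\omega}{\omega},\qquad\omega=\sqrt{1-\kappa\theta}.
\]
The distance of a function $(0,h)$ from $\RR_0$ is comparable to the oscillation on $\PP$ of a primitive $H$ of $h/\theta$. Indeed, $\Delta_1$ gives the lower bound, and subtracting $(H,h)$ with $H(\theta_-)=0$ gives the upper bound. We have $d\theta/\theta=-2\omega\,d\omega/(1-\omega^2)$ and $1-\omega^2=\kappa\theta\neq0$. Integration by parts gives, uniformly on $\PP$,
\[
H=\text{const}-\frac{2\,(a\omega\sin T\omega-a'\cos T\omega)}{T(1-\omega^2)}+O(T^{-2}).
\]
The velocity contributes $O(1/T)$ in the same way. Thus $\delta(T)=O(1/T)$. If $(a,a')\ne0$, the oscillation of $H$ is at least $c/T$ for large $T$. In that case also $x_0\notin\RR$, so $\delta$ never vanishes.
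\end{proof}

The directed ring with $\mathcal B=(1,0,\dots,0)^\top$ satisfies (S1)--(S3) for every interval $\PP\subset(0,\infty)$. It was treated in \cite{SH} under the restriction $1\notin\PP$. The undirected ring violates (S1) for every $q\ge3$. A new behaviour appears when one link is added to the directed ring on three nodes:
\[
\mathcal K=\begin{pmatrix}0&1&0\\0&0&1\\ \frac14&\frac34&0\end{pmatrix},\qquad\mathcal B=\begin{pmatrix}1\\0\\0\end{pmatrix}.
\]
This pair is controllable, $\mathcal K\mathbf 1=\mathbf 1$, and the eigenvalues are $1,-\frac12,-\frac12$. The network is therefore robustly synchronizable for every $\PP$, although it is not reachable. From almost every constant initial state no fixed horizon suffices, and the best error at time $T$ is of exact order $1/T$.

\section{Conclusions}

With a free terminal time, controllability from some initial state is strictly weaker than reachability for linear ensembles, and the difference is governed by the imaginary axis. For real analytic one-parameter families we have characterized it for a single input, and for several inputs when all holes of the spectrum meet the axis. For several inputs and a hole that misses the axis, (C1) and (C2) remain necessary, but we have no characterization. It also remains open whether every continuous ensemble that is controllable from some state is mixing.

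\end{document}
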